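# Sharp rates for the bias of relaxed shape graph registration near polygonal targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model of Sukurdeep, Bauer and Charon registers weighted shape graphs by replacing the matching constraint with a varifold penalty of strength $\lambda$. We determine how fast its optimal value approaches that of exact matching. We consider Sobolev metrics of order $n\ge2$, nonnegative weights, and generic $H^{n+1}$ sources close to a polygonal graph whose edges lie on distinct oriented lines. The target is a union of edges of this graph. For the oriented Gaussian kernel, the error is of exact order $\lambda^{-1/(4n-3)}$, and no sufficiently smooth kernel does better. For the Gaussian–Binet kernel, it is of exact order $\lambda^{-1/(4n+1)}$ on an open set of planar triple junctions. Second-order metrics thus give the exponents $1/5$ and $1/9$. If a target edge has a free end and the total variation of the weights is replaced by a fixed Huber smoothing, the error in both settings is at least of order $(\log\log\lambda/\log\lambda)^6$.

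**Key words.** elastic shape analysis, shape graphs, partial matching, varifold, penalty method, boundary layer

**AMS subject classifications.** 49Q10, 49Q20, 58D15

## 1. Introduction

Computing an elastic distance between networks of curves requires a search over reparametrizations and over correspondences between branches. Kernel norms on varifolds [7, 14] are blind to both, so they can enforce the matching without such a search. This idea was developed for Sobolev metrics on curves in [3, 4]. Sukurdeep, Bauer and Charon [16] extended it to shape graphs and added a weight function, penalized by its total variation (TV), which can erase unmatched branches. Related weighted models have since appeared for surfaces [11] and for diffeomorphic registration [13].

These methods use the relaxed problem to estimate the exact distance. The estimate is too small, and this bias is reduced by increasing the penalty parameter $\lambda$. Convergence as $\lambda\to\infty$ is anticipated in [3], and [4] proposes an augmented Lagrangian scheme for exact matching. The theorems on relaxed problems in [13, 16] concern a fixed $\lambda$. We know of no earlier upper or lower bound on the rate of convergence. For a regular finite-dimensional constraint, a quadratic penalty has bias $O(1/\lambda)$.

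### Contributions of the article

We show that the model of [16] converges much more slowly, even for a noise-free polygonal target and a generic nearby source. The precise hypotheses are in Section 2.2.

* For the oriented kernel of [16], the bias has exact order $\lambda^{-1/(4n-3)}$, whether or not edges are erased (Theorem 3.1). The cause is a boundary layer at the vertices. The lower bound holds for every sufficiently smooth kernel.
* For the unoriented kernel of [16], the exact order is $\lambda^{-1/(4n+1)}$ on an open set of planar triple junctions (Theorem 4.1). There, three boundary layers and a displacement of the junction cancel in the data term.
* If a target edge has a free end, a fixed Huber smoothing of the TV term destroys every power rate (Theorem 5.1).

Several ingredients have precedents. Testing a positive measure against nonnegative functions that vanish on the expected support is standard in super-resolution and moment problems [8, 10, 18]. The quantity this controls here is a form of Allard's tilt excess [1]. Deducing rates from a Hölder bound on the first variation follows the method of variational source conditions [12]. Our regularity argument for geodesics is in the manner of Ebin and Marsden [9].

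### Paper structure

Section 2 describes the model and the local solution of the exact problem. Sections 3 and 4 treat the two kernels, and Section 5 treats the smoothed regularizer. Two technical lemmas are proved in the appendices.

## 2. Shape graphs and exact matching

### 2.1. Metrics, varifolds and weights

Fix $n,d\ge2$. Let $X\subset H^n([0,1],\mathbb R^d)^K$ be the subspace defined by a fixed list of identifications between endpoints. Classes of identified endpoints are called *vertices*. The shape graphs form the open set $U\subset X$ of those $c$ whose edges $c^1,\dots,c^K$ are immersions. We put $Y=X\cap H^{n+1}$, with the $H^{n+1}$ norm.

For smooth positive functions $a_i$ of the edge length, set
$$
G_c(h,h)=\sum_{k=1}^K\sum_{i=0}^n a_i(\ell_{c^k})\int|\partial_s^ih^k|^2\,ds .
$$
This includes the constant-coefficient and the scale-invariant metrics. It is a smooth strong Riemannian metric on $U$ [5, 6, 16], with geodesic distance $\operatorname{dist}$. Completeness will not be needed.

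A weight is a tuple $\rho$ of nonnegative $BV$ functions on $[0,1]$, and $\|\rho\|_{TV}$ is the sum of their total variations. The varifold of $(c,\rho)$ acts on functions on $\mathbb R^d\times S^{d-1}$ by
$$
(\mu_{c,\rho}|\omega)=\sum_k\int\rho^k\,\omega(c^k,\partial_sc^k)\,ds .
$$
Let $\|\cdot\|_{\mathcal V}$ be the dual norm of the reproducing kernel Hilbert space $\mathcal H$ of $e^{-|x-x'|^2/\sigma^2}\Phi(u\cdot u')$. The two choices in [16] are the *oriented kernel* $\Phi(t)=e^{-2(1-t)/\varsigma^2}$ and the *Binet kernel* $\Phi(t)=t^2$.

In both cases $\mathcal H$ embeds continuously in $C_b^N$ for every $N$. Put $g(x)=e^{-|x|^2/\sigma^2}$. Expanding the kernel in power series and using the rule for sums of kernels [2] gives the following facts.

* For the oriented kernel, $\mathcal H$ contains $g(x)p(x,u)$ for every polynomial $p$.
* For the Binet kernel, the same holds whenever $p$ is a quadratic form in $u$; this includes $|u|^2=1$. Every element of $\mathcal H$ is a quadratic form in $u$.

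Take a source $c_0$ with unit weights and a target varifold $\mu_1$. After minimization over paths with endpoint $c$, the energy of [16] is
$$
E_\lambda(c,\rho)=\operatorname{dist}(c_0,c)^2+\alpha\|\rho\|_{TV}+\beta\sum_k\int8\big(\rho^k(\rho^k-1)\big)^2ds+\lambda\|\mu_{c,\rho}-\mu_1\|_{\mathcal V}^2, \tag{2.1}
$$
where $\alpha>0$ and $\beta\ge0$ are fixed. We compare
$$
e_\lambda=\inf E_\lambda\qquad\text{and}\qquad e_\infty=\inf\{E_0(c,\rho):\mu_{c,\rho}=\mu_1\text{ as measures}\}.
$$
Both infima are global, and $e_\infty$ does not depend on the kernel. The *bias* is $e_\infty-e_\lambda\ge0$.

### 2.2. Polygonal targets

Fix $\bar c\in U$ with straight edges $\bar c^k(\theta)=x_k+\theta\ell_k\tau_k$, where $|\tau_k|=1$. Let $P_k$ be the orthogonal projection onto $\tau_k^\perp$. Fix a nonempty set $I$ of *visible* edges. Let $\rho_*$ be $1$ on these edges and $0$ on the others, and take $\mu_1=\mu_{\bar c,\rho_*}$. We work under one of two hypotheses.

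**(A)** The kernel is the oriented one, and the $K$ oriented lines carrying the edges of $\bar c$ are pairwise distinct.

**(B)** The kernel is the Binet one, $d=2$, $K=3$, all edges are visible, and they start at a common vertex $x_k=0$. Their directions are $\tau_k=(\cos\phi_k,\sin\phi_k)$ with $\phi_1<\phi_2<\phi_3<\phi_1+\pi$. Writing $\nu_k=(-\sin\phi_k,\cos\phi_k)$, we require $z\in\mathbb R^2$ and $b_1,b_2,b_3>0$ such that
$$
\sum_k b_k(q+q'')(\phi_k)=z\cdot\sum_k\big(q(\phi_k)\tau_k+q'(\phi_k)\nu_k\big)\quad\text{for all }q\in\operatorname{span}\{1,\cos2\phi,\sin2\phi\}. \tag{2.2}
$$

Hypothesis (B) holds for a nonempty open set of angles. Take the angles $(-\phi,0,\phi)$ with $\phi=\arccos\frac13$, together with $z=(1,0)$ and $b=(\frac{53}{72},\frac7{36},\frac{53}{72})$. On the three basis functions, both sides of (2.2) equal $\frac53$, $\frac{77}{27}$ and $0$. For fixed $z$, (2.2) is an invertible linear system for $b$, so positivity persists for nearby angles.

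Exact matching leaves us free to reparametrize the visible edges and to move the others. These variations form the closed subspace
$$
T=\{h\in X:\ P_kh^k=0\text{ and }h^k(0)=h^k(1)=0\text{ for all }k\in I\}.
$$
The following lemma is proved in Appendix A.

**Lemma 2.1.** *There are a ball $\mathcal B\subset U$ centered at $\bar c$, constants $\kappa,C>0$, a neighborhood $\mathcal O$ of $\bar c$ in $Y$, and smooth maps $c_0\mapsto c_*$ and $c_0\mapsto v$ from $\mathcal O$ to $Y$, with $c_*\in\mathcal B\cap(\bar c+T)$, such that:*

1. *At $c_0=\bar c$ we have $c_*=\bar c$ and $v=0$, and the differential of $v$ is the $G_{\bar c}$-orthogonal projection onto $T^\perp$.*
2. *$G_{c_*}(v,h)=0$ for $h\in T$, and $|G_{c_*}(v,h)|\le C\|v\|_{H^{n+1}}\|h\|_{C^{n-1}}$ for $h\in X$.*
3. *With $D=\operatorname{dist}(c_0,c_*)^2$, whenever $c_*+h\in\mathcal B$,*
$$
\kappa\|h\|_{H^n}^2\le\operatorname{dist}(c_0,c_*+h)^2-D+2G_{c_*}(v,h)\le C\|h\|_{H^n}^2. \tag{2.3}
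$$

The pair $(c_*,\rho_*)$ matches the target exactly, so $e_\lambda\le e_\infty\le D$.

We say that a statement holds *for generic sources near $\bar c$* if it holds on a neighborhood of $\bar c$ in $Y$, outside a relatively closed submanifold of positive codimension.

For $k\in I$ define
$$
M_k=P_k\,\partial_s^nv^k(0),
$$
where $s$ is arc length along $c_*^k$. This is a smooth function of $c_0$. By Lemma 2.1(1), its differential at $\bar c$ is $h\mapsto\ell_k^{-n}P_k\partial_\theta^nh^k(0)$, which maps onto $\tau_k^\perp$. Hence, for a fixed $k\in I$, we have $M_k\ne0$ for generic sources near $\bar c$.

## 3. The bias of the relaxed matching problem

**Theorem 3.1.** *Assume (A). For generic sources near $\bar c$,*
$$
e_\infty-e_\lambda\asymp\lambda^{-1/(4n-3)}\qquad(\lambda\to\infty),
$$
*with constants that may depend on the source. The same estimate holds for $e_\infty-\operatorname{dist}(c_0,c_\lambda)^2$ whenever $(c_\lambda,\rho_\lambda)$ minimizes $E_\lambda$. The lower bounds remain true for any kernel whose space $\mathcal H$ embeds continuously in $C_b^{n+2}$.*

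*Remark 3.2.* The proof only needs $c_0$ close to $\bar c$ and some $M_k\ne0$. It therefore covers the target $(\theta,0)$ and the source $(\theta,t\theta^n)$ for every small $t\neq0$. If all edges are visible, our competitors have unit weights. Theorems 3.1 and 4.1 then also hold for the unweighted model, and $e_\infty$ is the squared distance between the unparametrized graphs.

### 3.1. Boundary layers

Fix a smooth function $\psi$ on $[0,\infty)$, supported in $[0,1]$, such that
$$
\psi(0)=0,\qquad\psi^{(n-1)}(0)=-1,\qquad\int s^i\psi\,ds=0\quad(0\le i<n),\qquad\int(\psi')^3\,ds=0. \tag{3.1}
$$
To construct it, take $\Psi$ supported in $[0,\frac12]$ and equal to $-s^{2n-1}/(2n-1)!$ near $0$. Take also $\Xi\in C_c^\infty(\frac12,1)$ with $\int(\Xi^{(n+1)})^3\neq0$. Such a $\Xi$ exists, since otherwise polarization would make every $(\Xi^{(n+1)})^2$ a polynomial. Then $\psi=(\Psi+t\Xi)^{(n)}$ satisfies the first three conditions for all $t$, and the last for one real $t$.

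**Lemma 3.3.** *Let $k\in I$, let $\nu\perp\tau_k$ be a unit vector, and fix $A\in\mathbb R$. Put $f(s)=Aw^n\psi(s/w)$. Let $h=f\nu$ along $c_*^k$ and $h=0$ on the other edges. As $w\to0$,*
$$
\|h\|_{H^n}^2\le CA^2w,\qquad G_{c_*}(v,h)=a_n(\ell_k)\,A\,w\,M_k\cdot\nu+o(w). \tag{3.2}
$$
*Uniformly for $\|\omega\|_{C^{n+2}}\le1$,*
$$
(\mu_{c_*+h,\rho_*}-\mu_1|\omega)=\frac12\int\mathcal Q_k(s)f'(s)^2\,ds+O(w^{2n+1}). \tag{3.3}
$$
*Here $\mathcal Q_k(s)=(\omega+\partial_\phi^2\omega)(x_k+s\tau_k,\tau_k)$, and $\partial_\phi$ is the angular derivative in the plane of $\tau_k$ and $\nu$.*

*Proof.* Scaling gives the norm bound. In $G_{c_*}(v,h)$, the terms of order less than $n$ are $O(w^2)$. The top term gives (3.2), because $\partial_s^nv^k$ is continuous and $\int\psi^{(n)}=1$.

Put $\Lambda(x,y)=\omega(x,y/|y|)|y|$. We expand $\Lambda(x_k+s\tau_k+f\nu,\tau_k+f'\nu)$ in $(f,f')$ and integrate over $[0,w]$, using $f=O(w^n)$ and $f'=O(w^{n-1})$.

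After integration by parts, the linear term is $\int\mathcal L_kf$, where
$$
\mathcal L_k(s)=(\nu\cdot\nabla_x\omega-\tau_k\cdot\nabla_x\partial_\phi\omega)(x_k+s\tau_k,\tau_k).
$$
The vanishing moments in (3.1) make this $O(w^{2n+1})$.

The coefficient of $f'^2$ is $\frac12\mathcal Q_k$. The term in $f^2$ is $O(w^{2n+1})$, and so is the term in $ff'=\frac12(f^2)'$ after integration by parts. Since $\int f'^3=0$, the cubic terms are $O(w^{3n-1})$. The remainder is $O(w^{4n-3})$. These last two exponents are at least $2n+1$. ∎

### 3.2. Stability of the varifold constraint

To show that no competitor does substantially better, we need to know what a small residual forces. Set $j=1$ under (A) and $j=0$ under (B), and put
$$
m=2n+1-2j .
$$
The next lemma is proved in Appendix B.

**Lemma 3.4.** *Assume (A) or (B). There are $\delta,C>0$, independent of $c_0$, with the following property. Suppose that $\epsilon>0$ and*
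$$
\|c-\bar c\|_{H^n}\le\delta,\qquad\|\rho\|_{TV}\le\delta,\qquad\|\mu_{c,\rho}-\mu_1\|_{\mathcal V}\le\epsilon\le\delta .
$$
*Then, for $k\in I$ and $f^k=P_k(c^k-\bar c^k)$, we have $\frac12\le\rho^k\le2$ and*
$$
\|f^k\|_{H^j}\le C\epsilon^{1/2},\qquad\max_{\theta\in\{0,1\}}|c^k(\theta)-\bar c^k(\theta)|\le C\big(\epsilon^{1/3}+\|\rho\|_{TV}\big).
$$

**Proposition 3.5.** *Assume (A) or (B), and let $c_0$ be sufficiently close to $\bar c$ in $Y$. For large $\lambda$, every pair with $E_\lambda(c,\rho)\le D$ satisfies*
$$
\operatorname{dist}(c_0,c)^2\ge D-C\lambda^{-1/(2m-1)}.
$$
*In particular $e_\infty=D$ and $e_\infty-e_\lambda\le C\lambda^{-1/(2m-1)}$.*

*Proof.* We have $D\to0$ as $c_0\to\bar c$, and $\operatorname{dist}$ induces the topology of $U$. After shrinking $\mathcal O$, any such pair therefore has $c\in\mathcal B$, $\|c-\bar c\|_{H^n}\le\delta$ and $\|\rho\|_{TV}\le\delta$. For large $\lambda$, its residual $\epsilon=\|\mu_{c,\rho}-\mu_1\|_{\mathcal V}$ is at most $\delta$. We may assume $\epsilon>0$ in deriving (3.4) below; otherwise we use positive upper bounds tending to zero.

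Put $h=c-c_*$, so that $P_kh^k=f^k$ for $k\in I$. Let $h_a\in X$ be affine on each edge, equal to $h$ at the vertices of visible edges, and zero at the other vertices. Let $h_N^k=f^k-P_kh_a^k$ for $k\in I$, and $h_N^k=0$ otherwise. Then $h-h_a-h_N\in T$. Lemmas 2.1(2) and 3.4 give
$$
2|G_{c_*}(v,h)|\le C\|v\|_{H^{n+1}}\Big(\epsilon^{1/3}+\|\rho\|_{TV}+\sum_{k\in I}\|f^k\|_{C^{n-1}}\Big).
$$
Shrink $\mathcal O$ again so that $C\|v\|_{H^{n+1}}\le\alpha/2$.

For $0<w\le1$, the Sobolev inequality on intervals of length $w$ gives
$$
\|f\|_{C^{n-1}}\le C\big(w^{1/2}\|f\|_{H^n}+w^{j-n+1/2}\|f\|_{H^j}\big).
$$
Choose $w=\epsilon^{1/m}$. Then $w^{j-n+1/2}\epsilon^{1/2}=w$, and $\epsilon^{1/3}\le w$ because $m\ge3$. By Young's inequality,
$$
2|G_{c_*}(v,h)|\le\kappa\|h\|_{H^n}^2+Cw+\tfrac\alpha2\|\rho\|_{TV}.
$$
Together with (2.3), this yields
$$
\operatorname{dist}(c_0,c)^2\ge D-C\epsilon^{1/m}-\tfrac\alpha2\|\rho\|_{TV}. \tag{3.4}
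$$
Since $E_\lambda(c,\rho)\le D$, it follows that $\lambda\epsilon^2+\frac\alpha2\|\rho\|_{TV}\le C\epsilon^{1/m}$. Hence $\epsilon^{1/m}$ and $\|\rho\|_{TV}$ are both $O(\lambda^{-1/(2m-1)})$, and (3.4) proves the first claim. The rest follows from $D-C\lambda^{-1/(2m-1)}\le e_\lambda\le e_\infty\le D$. ∎

*Proof of Theorem 3.1.* Here $m=2n-1$, so Proposition 3.5 gives the upper bounds and $e_\infty=D$.

Suppose $M_k\ne0$. Apply Lemma 3.3 with $\nu=M_k/|M_k|$ and a sufficiently small fixed $A>0$. By (2.3), (3.2) and (3.3), there is $\kappa_1>0$ such that, for small $w$,
$$
\operatorname{dist}(c_0,c_*+h)^2\le D-\kappa_1w,\qquad\|\mu_{c_*+h,\rho_*}-\mu_1\|_{\mathcal V}\le Cw^m. \tag{3.5}
$$
Both weight penalties vanish at $\rho_*$, so $e_\lambda\le D-\kappa_1w+C\lambda w^{2m}$. Taking $w$ to be a small multiple of $\lambda^{-1/(2m-1)}$ gives the lower bound on the bias. This step uses only the embedding of $\mathcal H$ in $C_b^{n+2}$. Finally, a minimizer satisfies $\operatorname{dist}(c_0,c_\lambda)^2\le e_\lambda$. ∎

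## 4. Cancellation at triple junctions

By (3.3), the data term detects a boundary layer through the positive quantity $\int f'^2$, which oscillation cannot remove. The Binet kernel, however, sees only three angular modes in the plane. At a junction this leaves room for cancellation.

**Theorem 4.1.** *Assume (B). For generic sources near $\bar c$,*
$$
e_\infty-e_\lambda\asymp\lambda^{-1/(4n+1)}\qquad(\lambda\to\infty).
$$
*The same estimate holds for $e_\infty-\operatorname{dist}(c_0,c_\lambda)^2$ whenever $(c_\lambda,\rho_\lambda)$ minimizes $E_\lambda$.*

*Proof.* Now $m=2n+1$. By Proposition 3.5 and the preceding proof, it suffices to establish (3.5) when $M_1\ne0$.

*Step 1: an algebraic identity.* Write directions as $\tau(\phi)=(\cos\phi,\sin\phi)$, and put $\nu(\phi)=\tau'(\phi)$. For $\omega\in\mathcal H$ define
$$
L(\phi)=\nu(\phi)\cdot\nabla_x\omega(0,\phi)-\tau(\phi)\cdot\nabla_x\partial_\phi\omega(0,\phi).
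$$
This is a cubic form in $(\cos\phi,\sin\phi)$. Differentiation gives $L'=-\tau\cdot\nabla_x(\omega+\partial_\phi^2\omega)$. In the notation of Lemma 3.3 with $\nu=\nu_k$, we therefore have
$$
\mathcal L_k(0)=L(\phi_k),\qquad\mathcal Q_k'(0)=-L'(\phi_k). \tag{4.1}
$$

The cubic forms vanishing at all three angles are the multiples of $L_0(\phi)=\prod_k\sin(\phi-\phi_k)$. The numbers $L_0'(\phi_k)$ have signs $+,-,+$. We can thus choose $r_k\in(0,1]$ with $\sum_kb_kr_kL_0'(\phi_k)=0$. The functional $L\mapsto\sum_kb_kr_kL'(\phi_k)$ then vanishes on the common kernel of the three evaluations. Hence there are real numbers $B_k$ with
$$
\sum_kb_kr_kL'(\phi_k)=\sum_kB_kL(\phi_k)\quad\text{for every cubic form }L. \tag{4.2}
$$

*Step 2: three layers.* Put $J_i=\frac12\int s^i\psi'(s)^2ds$ for $i=0,1$, and let $\eta>0$. On edge $k$, insert the layer of Lemma 3.3 with normal $\nu_k$, width $r_kw$, and amplitude $A_k$ chosen so that
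$$
J_0A_k^2r_k^{2n-1}=\eta^2b_k,\qquad A_k\,M_k\cdot\nu_k\ge0 .
$$
By (3.3) and (4.1), the three layers change the action of the varifold on $\omega$ by
$$
\eta^2w^{2n-1}\sum_kb_k\mathcal Q_k(0)-\eta^2\frac{J_1}{J_0}w^{2n}\sum_kb_kr_kL'(\phi_k)+O(w^{2n+1}). \tag{4.3}
$$
Here and below, errors are uniform for $\|\omega\|_{\mathcal H}\le1$.

*Step 3: the correction.* Choose a smooth $\chi$ supported in $[0,2]$, with $\chi=1$ on $[0,1]$ and $\int\chi=0$. Choose $\zeta\in C_c^\infty(1,2)$ with $\int\zeta=1$. Add the perturbation
$$
\tilde h^k(s)=\eta^2w^{2n-1}\Big(\chi(s/w)\,z+\frac{J_1}{J_0}B_k\,\zeta(s/w)\,\nu_k\Big).
$$
Its three values at $s=0$ agree, so $\tilde h\in X$.

We claim that the effect of $\tilde h$ equals its first variation at the straight edges, up to $O(w^{2n+1})$. On $[0,w]$ it is constant, and its interaction with the layers contributes $O(w^{3n-1})$. On $[w,2w]$ the layers vanish, and the nonlinear terms contribute $O(w^{4n-3})$. This proves the claim.

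Along the straight edge $k$ we have $\nabla_y\Lambda=\omega\tau_k+(\partial_\phi\omega)\nu_k$ and $\nabla_x\Lambda-\partial_s\nabla_y\Lambda=\mathcal L_k\nu_k$. Put $q=\omega(0,\cdot)$. Integration by parts shows that the effect of $\tilde h$ is
$$
-\eta^2w^{2n-1}\,z\cdot\sum_k\big(q(\phi_k)\tau_k+q'(\phi_k)\nu_k\big)+\eta^2\frac{J_1}{J_0}w^{2n}\sum_kB_kL(\phi_k)+O(w^{2n+1}). \tag{4.4}
$$
In the sum of (4.3) and (4.4), the terms of order $w^{2n-1}$ cancel by (2.2). Those of order $w^{2n}$ cancel by (4.2). The residual is therefore $O(w^{2n+1})$.

*Step 4: the gain.* Let $h$ be the total perturbation. We have $\|\tilde h\|_{H^n}=O(w^{n-1/2})=o(w)$, and each $|A_k|$ is a positive multiple of $\eta$. Since $M_1\ne0$, (3.2) gives
$$
G_{c_*}(v,h)\ge\kappa_2\eta w+o(w),\qquad\|h\|_{H^n}^2\le C\eta^2w+o(w),
$$
with $\kappa_2>0$ and $C$ independent of $\eta$. For a small fixed $\eta$, (2.3) completes the proof of (3.5). ∎

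## 5. Smoothing the weight regularizer

Proposition 3.5 uses the linear growth of the TV term at zero to hold the endpoints in place. Following [17], the algorithm of [16] approximates this term with the Huber function
$$
H_{\alpha,\gamma}(y)=\begin{cases}\gamma y^2/2,&|y|\le\alpha/\gamma,\\ \alpha|y|-\alpha^2/(2\gamma),&|y|>\alpha/\gamma,\end{cases}
$$
and then increases $\gamma$. We consider the continuum counterpart. Let $e_{\lambda,\gamma}$ be the infimum of (2.1) over nonnegative $W^{1,1}$ weights, with $\alpha\|\rho\|_{TV}$ replaced by $\sum_k\int H_{\alpha,\gamma}(\partial_s\rho^k)\,ds$.

**Theorem 5.1.** *Assume (A) or (B). Suppose that some visible edge has a free end, that is, an endpoint identified with no other. For generic sources near $\bar c$ there are $\kappa_3,\lambda_0>0$ such that*
$$
e_\infty-e_{\lambda,\gamma}\ge\frac{\kappa_3}{\gamma}\Big(\frac{\log\log\lambda}{\log\lambda}\Big)^6\qquad\text{for all }\lambda\ge\lambda_0,\ \gamma\ge1 .
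$$
*In particular, a bias $O(\lambda^{-a})$ with $a>0$ requires $\gamma\ge\lambda^{a-o(1)}$.*

*Remark 5.2.* The smoothing does not change the value of the exact problem. Indeed, $H_{\alpha,\gamma}(y)\ge\frac12\min(y^2,\alpha|y|)$, so an exact match of smoothed energy at most $D$ has small total variation. Lemma 3.4 with $\epsilon\to0$ puts each visible edge on its line, with weight at least $\frac12$. Equality of the measures then forces $c\in\bar c+T$, and (2.3) gives $\operatorname{dist}(c_0,c)^2\ge D$.

*Proof of Theorem 5.1.* Let the free end be $\theta=1$ on edge $k$; the case $\theta=0$ is symmetric. Define $\xi\in X$ by $\xi^k=c_*^k-x_k$ and $\xi^l=0$ for $l\ne k$.

The function $c_0\mapsto G_{c_*}(v,\xi)$ is smooth. By Lemma 2.1(1), its derivative at $\bar c$ in the direction $\xi$ is the squared norm of the projection of $\xi$ onto $T^\perp$. This is positive because $\xi\notin T$. Hence $G_{c_*}(v,\xi)\ne0$ for generic sources. For small $t$ of the appropriate sign, (2.3) gives
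$$
\operatorname{dist}(c_0,c_*+t\xi)^2\le D-\kappa_4|t|,\qquad\kappa_4>0 .
$$

Edge $k$ now has length $(1+t)\ell_k$, and we hide this change with a weight. Let $y\in[0,1]$ be normalized arc length on the new edge. Let $\pi_i$ be the orthonormal Legendre polynomials on $[0,1]$. For $N\ge2$ and $|t|\le N^{-2}$, set $\rho^l=\rho_*^l$ for $l\ne k$, and
$$
\rho^k=1+\varrho,\qquad\varrho(y)=\sum_{i<N}\pi_i(y)\int_1^{1/(1+t)}\pi_i .
$$
For $i<N$, the classical Legendre estimates give $|\pi_i|\le CN^{1/2}$ on $[0,1+2N^{-2}]$ and $\|\pi_i'\|_{L^2(0,1)}\le CN^{3/2}$. Therefore
$$
\|\varrho\|_\infty\le C|t|N^2,\qquad\|\varrho'\|_{L^2}\le C|t|N^3 .
$$
Since $H_{\alpha,\gamma}(y)\le\gamma y^2/2$, the two weight penalties total at most $C\gamma t^2N^6$.

The residual measure is carried by the oriented line of edge $k$, where it equals
$$
(1+t)\ell_k\big((1+\varrho)\mathbf 1_{[0,1]}-\mathbf 1_{[0,1/(1+t)]}\big)\,dy .
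$$
It annihilates polynomials of degree less than $N$, and its total variation is at most $C|t|N^2$. For $\|\omega\|_{\mathcal H}\le1$, the reproducing property gives
$$
|(\tau_k\cdot\nabla_x)^N\omega|^2\le\sigma^{-2N}\frac{(2N)!}{N!}\le(4/\sigma^2)^NN!\,.
$$
By Taylor's formula, the squared residual is at most $t^2C^N/N!$.

Take $N=\lceil2\log\lambda/\log\log\lambda\rceil$. Then $N!=\lambda^{2+o(1)}$ and $C^N=\lambda^{o(1)}$, so the data term is at most $t^2$ for large $\lambda$. The total energy is at most
$$
D-\kappa_4|t|+C\gamma t^2N^6 .
$$
Choose $|t|$ to be a small multiple of $\gamma^{-1}N^{-6}$. Then $\|\varrho\|_\infty<1$, so the weight is admissible. As $D=e_\infty$, the theorem follows. ∎

## 6. Conclusion and outlook

For second-order metrics, reducing the bias tenfold requires multiplying $\lambda$ by a factor of order $10^5$ under (A) and $10^9$ under (B). These rates concern the global optimum of the continuum model, so a better optimizer cannot improve them. They depend on the order of the metric, on the kernel at junctions, and on the nonsmoothness of the weight penalty.

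Our results are restricted to polygonal targets and nearby sources. We have not shown that the exponent $6$ in Theorem 5.1 is optimal. Curved targets, and the Binet rate at general junctions, remain to be studied.

## Appendix A. Proof of Lemma 2.1

We use the local theory of strong Riemannian metrics [15]. For $c,c_0$ near $\bar c$ in $X$, the logarithm $\log_cc_0$ is smooth and
$$
\operatorname{dist}(c_0,c)^2=G_c(\log_cc_0,\log_cc_0).
$$
The differential of this function in $c$ is $-2G_c(\log_cc_0,\cdot)$. Its Hessian in $c$ at $(\bar c,\bar c)$ is $2G_{\bar c}$. Taylor's formula thus gives (2.3) on a small ball, for any $c_*$ and $c_0$ in that ball, with $v=\log_{c_*}c_0$. It remains to choose $c_*$ and to gain one derivative.

Call a functional *regular* if it has the form
$$
h\mapsto\sum_k\sum_{i=0}^n\int_0^1p_i^k\cdot\partial_\theta^ih^k\,d\theta,\qquad p_i^k\in H^1 .
$$
For $c\in U\cap Y$ and $z\in X$, the functional $G_c(z,\cdot)$ has this form with coefficients $p_i(c,z)\in L^2$. On each edge,
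$$
p_n(c,z)=a_n|c'|^{1-2n}z^{(n)}+\text{terms in }z,\dots,z^{(n-1)}\text{ with }H^1\text{ coefficients}. \tag{A.1}
$$
The coefficients are smooth functions of the edge lengths and of the $n$-jets of $c$ and $z$. Smooth superposition operators act smoothly on $H^1$. Hence $(c,z)\mapsto p_i(c,z)$ is smooth from $(U\cap Y)\times Y$ to $H^1$. One integration by parts in the top term gives the bound in part 2.

Let $Z$ be $X$ or $T$. Suppose that $z\in Z$ and that $G_c(z,\cdot)$ agrees on $Z$ with a regular functional with coefficients $p_i$. We claim that $z\in Y$. Test with functions compactly supported in one edge. This gives $\sum_i(-\partial_\theta)^i(p_i(c,z)-p_i)=0$, so $p_n(c,z)-p_n\in H^1$. By (A.1), $z^{(n)}\in H^1$. If $Z=T$ and the edge is visible, the argument applies to the component along $\tau_k$, which is the only component of $z^k$. This proves the claim.

The same argument applies to the standard $H^n$ inner product on $Z$. By the closed graph theorem, its Riesz map $\mathcal R_Z$ is bounded from $H^1$ coefficients to $Z\cap Y$. Thus $\mathcal A_Z(c)=\mathcal R_Z\,p(c,\cdot)$ is a smooth family of bounded operators on $Z\cap Y$. Each is invertible, by the Lax–Milgram theorem and the claim. Their inverses are therefore smooth in $c$.

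The geodesic equation is $\ddot c=-\Gamma_c(\dot c,\dot c)$, where
$$
G_c(\Gamma_c(z,z),h)=dG_c[z](z,h)-\tfrac12\,dG_c[h](z,z).
$$
For $c,z\in Y$, the right side is a regular functional of $h$. Its coefficients are smooth functions of the $n$-jets of $c$ and $z$ and of finitely many integrals of such functions. Applying $\mathcal A_X(c)^{-1}\mathcal R_X$ shows that the geodesic equation is a smooth ordinary differential equation on $Y$. By uniqueness of its solutions and the inverse function theorem, $\log$ is smooth from a neighborhood of $(\bar c,\bar c)$ in $Y\times Y$ to $Y$.

Finally, consider the equation
$$
\mathcal R_T\,p(c,\log_cc_0)=0,\qquad c\in\bar c+(T\cap Y).
$$
Its derivative in $c$ at $(\bar c,\bar c)$ is the invertible operator $-\mathcal A_T(\bar c)$. The implicit function theorem provides $c_*$, and $v=\log_{c_*}c_0$ is $G_{c_*}$-orthogonal to $T$. Differentiating at $\bar c$ gives $\dot v=\dot c_0-\dot c_*$, with $\dot c_*\in T$ and $\dot v\in T^\perp$. This proves part 1. ∎

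## Appendix B. Proof of Lemma 3.4

Put $t_k(\theta)=\tau_k\cdot(c^k(\theta)-x_k)$, and let $\bar\rho_k$ be the mean of $\rho^k$. Then $|\rho^k-\bar\rho_k|\le\|\rho\|_{TV}$ almost everywhere. Also, $c$ is $O(\delta)$-close to $\bar c$ in $C^1$. Each test function below is a fixed element of $\mathcal H$, so its integrals against $\mu_{c,\rho}$ and $\mu_1$ differ by $O(\epsilon)$.

### B.1. The oriented kernel

Let $S_k(x,u)=|P_k(x-x_k)|^2+|u-\tau_k|^2$. By (A), for small $\delta$ this function is bounded below by a positive constant along $c^l$ whenever $l\ne k$. The nonnegative test function $g\prod_{l\in I}S_l$ vanishes on the target. Hence
$$
\sum_{k\in I}\int\rho^kS_k\,ds+\sum_{k\notin I}\int\rho^k\,ds\le C\epsilon. \tag{B.1}
$$

Fix $k\in I$. Put $\Omega_k=g\prod_{l\in I\setminus\{k\}}S_l$ and $\hat\Omega_k(t)=\Omega_k(x_k+t\tau_k,\tau_k)>0$. Test with $\Omega_k\,p(\tau_k\cdot(x-x_k))$ for $p=1,t,t^2$. By (B.1), the other edges contribute $O(\epsilon)$, so
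$$
\int_{c^k}\rho^k\,\Omega_k\,p(t_k)\,ds=\int_0^{\ell_k}\hat\Omega_k\,p\,dt+O(\epsilon). \tag{B.2}
$$
The choice $p=1$ gives $\bar\rho_k=1+O(\delta)$, and hence $\frac12\le\rho^k\le2$. Since $|f^k|^2+|\partial_\theta f^k|^2\le CS_k$ along $c^k$, (B.1) yields $\|f^k\|_{H^1}^2\le C\epsilon$. This also bounds the normal displacement of the endpoints by $C\epsilon^{1/2}$.

Along $c^k$ we have $\Omega_k|\partial_\theta c^k|=\hat\Omega_k(t_k)t_k'+O(S_k^{1/2})$. Thus (B.2) becomes
$$
\bar\rho_k\int_{t_k(0)}^{t_k(1)}\hat\Omega_k\,p\,dt=\int_0^{\ell_k}\hat\Omega_k\,p\,dt+O\big(\epsilon^{1/2}+\|\rho\|_{TV}\big). \tag{B.3}
$$
View the three left sides as a function of $(\bar\rho_k,t_k(0),t_k(1))$. Its Jacobian at $(1,0,\ell_k)$ is invertible, because a quadratic $p$ with $p(0)=p(\ell_k)=\int_0^{\ell_k}\hat\Omega_kp=0$ must vanish. The inverse function theorem bounds the tangential displacement of the endpoints by $C(\epsilon^{1/2}+\|\rho\|_{TV})$.

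### B.2. The Binet kernel

We identify $f^k$ with the scalar function $\nu_k\cdot c^k$. Now let $\Omega_k=g\prod_{l\ne k}(\nu_l\cdot x)^2$. Then $\hat\Omega_k(t)=\Omega_k(t\tau_k)$ is a positive multiple of $t^4e^{-t^2/\sigma^2}$.

*Weights.* Testing with $g$ bounds the total mass. In the test with $\Omega_k$, the other edges therefore contribute $O(\delta^2)$. As before, $\bar\rho_k=1+O(\delta)$ and $\frac12\le\rho^k\le2$.

The nonnegative functions $g\,(x\wedge u)^2$ and $g\prod_l(\nu_l\cdot x)^2$ vanish on the target. With $W_k=c^k\wedge\partial_\theta c^k=t_k(f^k)'-f^kt_k'$, they give
$$
\int_0^1W_k^2\,d\theta+\int_{1/2}^1(f^k)^2\,d\theta\le C\epsilon. \tag{B.4}
$$

*The junction.* Let $o$ be the common value of the $c^k(0)$. The directions are pairwise nonparallel, so $|o\wedge\tau_k|\ge|o|/C$ for some $k$. For $\theta\le|o|$ we have $W_k=\ell_k\,o\wedge\tau_k+O(\delta|o|)$. Thus (B.4) gives $|o|^3\le C\epsilon$.

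*Normal displacement.* Fix any $k$, and let $\theta_0=C_0\epsilon^{1/3}$ with $C_0$ large. For small $\delta$ we have $\theta_0<\frac12$ and $t_k\asymp\theta$ on $[\theta_0,1]$. On that interval, $y=f^k/t_k$ satisfies $y'=W_k/t_k^2$. By (B.4), $\|y\|_{H^1(1/2,1)}^2\le C\epsilon$. Hence $|y(1)|+|f^k(1)|\le C\epsilon^{1/2}$.

Integration by parts and the Cauchy–Schwarz inequality give the Hardy estimate
$$
\int_{\theta_0}^1\theta^2y^2\le\frac{y(1)^2}3+\frac23\Big(\int_{\theta_0}^1\theta^2y^2\Big)^{1/2}\Big(\int_{\theta_0}^1\theta^4y'^2\Big)^{1/2}.
$$
The last integral is $O(\epsilon)$ by (B.4), so $\int_{\theta_0}^1(f^k)^2\le C\epsilon$. On $[0,\theta_0]$ we have $|f^k|\le|o|+C\delta\theta_0\le C\epsilon^{1/3}$. Altogether, $\|f^k\|_{L^2}^2\le C\epsilon$.

*The free ends.* Along $c^l$ with $l\ne k$, we have $\Omega_k\le C(f^l)^2$. Hence (B.2) holds for $p=1,t$. Along $c^k$,
$$
\big|\Omega_k|\partial_\theta c^k|-\hat\Omega_k(t_k)t_k'\big|\le C\big(|f^k|+t_k^2\,((f^k)')^2\big)\le C\big(|f^k|+W_k^2\big).
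$$
So (B.3) holds as well. Its lower limit $t_k(0)=O(\epsilon^{1/3})$ may be replaced by $0$, at a cost $O(\epsilon^{5/3})$.

The Jacobian of the two resulting expressions in $(\bar\rho_k,t_k(1))$ is invertible at $(1,\ell_k)$, because an affine $p$ with $p(\ell_k)=\int_0^{\ell_k}\hat\Omega_kp=0$ must vanish. Therefore $|t_k(1)-\ell_k|\le C(\epsilon^{1/2}+\|\rho\|_{TV})$. ∎
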